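# Memoryless prescribed-time and asymptotic stabilization of control-affine systems under controllability alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Filippov solutions can be continued through time instants at which a feedback gain blows up. This paper shows that such instants close the gap between controllability and stabilizability for locally Lipschitz control-affine systems with unconstrained input. Such a system can be globally stabilized in prescribed time by a memoryless feedback if and only if it is globally small-time null-controllable with small overshoot. The feedback can then be chosen to reject all bounded matched disturbances without knowledge of their bound. Likewise, asymptotic controllability is equivalent to global stabilizability by a memoryless periodic feedback that tolerates measurement noise below a state-dependent margin. The feedback laws are smooth in the state away from the origin, and their gains have infinitely many singularities. For smooth systems, one singularity suffices to steer a compact set robustly into an open target, provided that each of its points can be steered there in the given time and some input vector field has no zero on the set. An explicit controller for an angle on the circle illustrates the results.

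**Keywords:** prescribed-time control; generalized Filippov solution; controllability; topological obstruction; measurement noise

## 1 Introduction

Prescribed-time controllers bring the state to the origin at a time $T$ that depends neither on the initial condition nor on the size of a matched disturbance. Song et al. (2017) achieved this for systems in normal form, using gains that grow without bound as $T$ is approached. Later designs cover further structured classes (Zhou and Shi, 2021; Zhang et al., 2024); see Bingöl (2026) for a review. A characterization of the nonlinear systems that admit such a controller appears to be missing.

The natural candidate is controllability, but controllable systems need not be stabilizable by continuous time-invariant feedback (Artstein, 1983; Brockett, 1983). Locally bounded discontinuous feedback does not help if Filippov solutions are used (Ryan, 1994; Coron and Rosier, 1994) or if measurement noise is present (Ledyaev and Sontag, 1999). Three remedies are known, each with a price.

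- Continuous time-varying feedback needs further assumptions. It applies to scalar systems (Sontag and Sussmann, 1980), to driftless systems of full Lie rank (Coron, 1992), and locally to systems of order at least four under Lie algebraic conditions (Coron, 1995).
- Carathéodory solutions of discontinuous feedback (Ancona and Bressan, 1999; Rifford, 2002) do not tolerate arbitrary small noise, although noise of small total variation can be handled (Ancona and Bressan, 2002).
- Sampled and hybrid controllers are general and robust, but they need memory (Clarke et al., 1997; Sontag, 1999; Malisoff et al., 2004; Prieur et al., 2007).

Seeber (2023) introduced generalized Filippov solutions in order to continue trajectories beyond a gain singularity. The present paper asks what can be gained by passing through singularities on purpose. It turns out that a singular gain of fixed sign can empty a region of the state space in finite time, and that small measurement noise cannot prevent this. The state thus takes a discrete decision without any memory in the controller.

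This mechanism removes all obstructions for locally Lipschitz control-affine systems with unconstrained input. Small-time null-controllability is shown to be equivalent to prescribed-time stabilizability, and asymptotic controllability to asymptotic stabilizability with a state-dependent noise margin. No condition on Lie brackets or on the dimension is needed. These are existence results: the inputs may be unbounded, and the margins are not quantified.

Two ingredients are adapted from earlier work. The Lyapunov function is a variant of that of Rifford (2002), built from tubes around trajectories in the spirit of Ancona and Bressan (1999). The idea of pushing the state off the singular set of an optimal feedback is used, with hybrid logic, by Prieur and Trélat (2006).

Section 2 fixes the setting, and Section 3 shows by two examples that singular gains and generalized solutions are both needed. Section 4 introduces pulse feedback. Section 5 contains the main Theorems 5.2, 5.3 and 5.6, and Section 6 gives a design example. Section 7 concludes.

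**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_\infty$ is the supremum norm, and $\mathcal B_r$ is the open ball of radius $r$ about the origin. Smooth means $C^\infty$. The set $\mathcal E\subset\mathbb R^m$ consists of the coordinate vectors and their negatives.

## 2 Solutions and controllability

Consider the system
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
where $f$ and $G$ are locally Lipschitz and $f(0)=0$. A feedback $k(x,t)$ yields the perturbed closed loop
$$\dot x=f(x)+G(x)\big[k\big(x+\delta(x,t)e(t),t\big)+w(t)\big]+\delta(x,t)d(t). \tag{2}$$
The matched disturbance $w$ is measurable and bounded. The noise $e$ and the unmatched disturbance $d$ are arbitrary measurable functions with $\|e\|_\infty,\|d\|_\infty\le1$, and $\delta\ge0$ is called the *margin*. The closed loop is *nominal* if $w=0$ and $\delta=0$.

A classical solution is a locally absolutely continuous (LAC) function that satisfies the Filippov inclusion of (2) almost everywhere (Filippov, 1988). For a generalized solution, LAC is relaxed to ACG$_*$, i.e., generalized absolute continuity in the restricted sense (Seeber, 2023). Solutions are meant in the generalized sense unless stated otherwise. Only the following properties are needed (Gordon, 1994, Chapters 6 and 7; Seeber, 2023, Section 4.2).

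- **(P1)** An ACG$_*$ function whose derivative is Lebesgue integrable on a compact interval is absolutely continuous there.
- **(P2)** LAC functions are ACG$_*$. A continuous function on an interval is ACG$_*$ if, up to countably many points, this interval is a countable union of intervals on which the function is ACG$_*$.

The closed loop is called *complete* on a time interval if a solution starts from every state at every time in it, and every solution can be continued over the rest of the interval.

**Definition 2.1.** A *trajectory* is a solution of (1) with piecewise constant input. System (1) is called

a) *asymptotically controllable*, if for all $x_0\in\mathbb R^n$ and $r>0$ a trajectory leads from $x_0$ into $\mathcal B_r$, and for each $R>0$ there exists $R'>0$ such that, for $\|x_0\|\le R'$ and all $r$, this trajectory can be chosen inside $\mathcal B_R$;

b) *small-time null-controllable*, if for every $\tau>0$ item a) holds with trajectories of duration at most $\tau$, where $R'$ may depend on $\tau$.

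Only approximate steering is required, and no bound is imposed on the input. The next two notions are also deliberately weak, because they serve as hypotheses in the necessity statements.

**Definition 2.2.** A measurable feedback $k$ is called

a) *admissible*, if for all $x\ne0$ and all $t$ there exists $\varepsilon>0$ such that $k$ is bounded on $(x+\mathcal B_\varepsilon)\times[t,t+\varepsilon)$;

b) *stabilizing on* $[t_0,T)$, where $T\le\infty$, if for every $x(t_0)$ the nominal closed loop has a solution on $[t_0,T)$ that tends to zero as $t\to T$, and these solutions can be chosen such that $\|x\|_\infty\to0$ as $x(t_0)\to0$.

Admissible feedback includes sliding-mode controllers as well as gains that blow up when a time instant is approached from the left.

## 3 Motivating examples

In both examples, $\mathbb R^2$ is identified with $\mathbb C$ and the input is real. The first system is due to Artstein (1983).

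**Example 3.1.** Consider $\dot z=z^2u$. Since $\frac{d}{dt}(1/z)=-u$, a constant input of suitable sign decreases $|z|$ monotonically and as fast as desired. The system is thus small-time null-controllable.

Let $k$ be measurable and locally bounded on $\mathbb C\times[t_0,T)$, where $T\le\infty$, and let $t_1\in(t_0,T)$. A Filippov solution with $z(t_1)=-\mathrm i$ stays on the compact circle $|z+\mathrm i/2|=1/2$, so it can be continued backward to $t_0$. Hence, for every $t_1$, some solution starting in the closed unit disc satisfies $|z(t_1)|=1$. No locally bounded feedback, even a discontinuous and time-varying one, achieves convergence that is uniform on bounded sets. △

**Example 3.2.** Consider $\dot z=(\mathrm i-|z|^2)zu$. The radius $r=|z|$ obeys $\dot r=-r^3u$, so this system is small-time null-controllable as well. Under any admissible feedback, solutions satisfy
$$|\dot z|\ge\frac{|\dot r|}{r^2}=\Big|\frac{d}{dt}\frac1r\Big|$$
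almost everywhere while $z\ne0$. A solution that reaches the origin from a nonzero state therefore has unbounded variation and is not classical. △

A general theorem on uniform prescribed-time convergence must therefore allow singularities before the deadline, and it must allow generalized solutions.

## 4 Pulse feedback

### 4.1 Definition and basic property

**Definition 4.1.** A *pulse* is a feedback that equals
$$v\,\frac{\varphi(x)}{t_*-t} \tag{3}$$
on a time *window* $[t',t'')$ with $t''\le t_*$, and zero at other times. Here, $v\in\mathbb R^m$ is a unit vector and $\varphi\ge0$ is smooth with compact support. A *pulse feedback* on a time interval $\mathcal I$ is a sum of pulses that is locally finite on $(\mathbb R^n\setminus\{0\})\times\mathcal I$.

Every pulse feedback is admissible. A pulse acts like a ratchet. It moves the state in only one direction along an orbit of $Gv$, so noise cannot make it oscillate. Its gain is not integrable, so the state cannot come to rest where $\varphi$ is positive. The following lemma makes this precise. Like all lemmas, it is proven in the appendix.

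**Lemma 4.2.** Let $X$ be a vector field with global Lipschitz constant $\Lambda$, let $\varphi\ge0$ be continuous with support $\mathcal S$, and let $\rho,\bar s>0$. Suppose that $x$ is LAC on $[t_0,t_1)$, where $t_1\le t_*$, and satisfies
$$\dot x=a(t)+X(x)\frac{\varphi(y(t))}{t_*-t},\qquad\|a(t)\|\le M,\qquad\|y(t)-x(t)\|\le\frac\rho2,$$
with measurable $a,y$ and $M(t_1-t_0)e^{\Lambda\bar s}\le\rho/2$. Let $z(s)$ be the orbit of $X$ with $z(0)=x(t_0)$, and suppose that $\operatorname{dist}(z(\sigma),\mathcal S)>\rho$ for some $\sigma\in[0,\bar s]$. Then
$$s(t)=\int_{t_0}^t\frac{\varphi(y(\tau))}{t_*-\tau}\,d\tau$$
has a limit $s_1\le\bar s$ as $t\to t_1$, and

a) $\|x(t)-z(s(t))\|\le\rho/2$ for all $t\in[t_0,t_1)$;

b) $\operatorname{dist}(z(s),\mathcal S)\le\rho$ for all $s\in[0,s_1)$;

c) if $t_1=t_*$, then $\varphi$ has a zero within distance $\rho$ of $z(s_1)$.

**Remark 4.3.** Continuous dependence on the initial state forbids discrete decisions in bounded time (Lamport, 2012), and this continuity is lost at $t_*$. A trace of the effect survives with finite gains. Let $t_1=t_*$ and $\vartheta=\ln\frac{t_*-t_0}{t_*-t}$. The lemma gives $\int\varphi(y)\,d\vartheta\le\bar s$. Hence, if the pulse is aborted at a uniformly distributed $\vartheta\in[0,\Theta]$, chosen independently of the solution, then $\varphi(y)\ge\varphi_0>0$ holds at that moment with probability at most $\bar s/(\varphi_0\Theta)$.

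### 4.2 Realization of nonsmooth Lyapunov functions

The next lemma is a version of the semiconcave control Lyapunov function of Rifford (2002) that also keeps track of time.

**Lemma 4.4.** Let (1) be asymptotically controllable. Then there exist a locally Lipschitz function $V:\mathbb R^n\setminus\{0\}\to\mathbb R$, with $V(x)\to-\infty$ as $x\to0$ and $V(x)\to\infty$ as $\|x\|\to\infty$, and constants $\gamma_j,C_j>0$, $j\in\mathbb Z$, with the following property. For every $x$ with $|V(x)-j|\le1$ there exists $p\in\mathbb R^n$ such that
$$V(y)\le V(x)+p^{\mathrm T}(y-x)+C_j\|y-x\|^2\quad\text{for }\|y-x\|\le1/C_j, \tag{4}$$
$$p^{\mathrm T}f(x)\le-\gamma_j+C_j\|G(x)^{\mathrm T}p\|. \tag{5}$$
If (1) is small-time null-controllable, then $\sum_j1/\gamma_j$ can be made arbitrarily small.

Set $V(0)=-\infty$. The sublevel sets of $V$ are compact neighborhoods of the origin, and they shrink to it as the level tends to $-\infty$. Under locally bounded feedback, solutions may get stuck on the ridges of $V$. The following proposition shows that pulses prevent this.

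**Proposition 4.5.** Let $V$ and $\gamma_j$ be as in Lemma 4.4, and let $W_j\ge0$, $j\in\mathbb Z$, be given. Then there exist pulse feedbacks $k_j$ of period one and a continuous time-invariant margin with $0<\delta(x)<\|x\|$ for $x\neq0$, such that the following holds for every $J\in\mathbb Z\cup\{-\infty\}$. The sum $k=\sum_{j\ge J}k_j$ is a pulse feedback, it vanishes near the origin if $J$ is finite, and (2) has the following properties.

a) Let $j\ge J$, $\|w\|_\infty\le W_j$ and $V(x(t_0))\le j$. Then $V(x(t))<j+1$ for all $t\ge t_0$. If $x$ is defined on $[t_0,t_0+3/\gamma_j]$, then $V(x(t))\le j-1$ somewhere on this interval.

b) The closed loop is complete on $\mathbb R_{\ge0}$ if $w=0$. It is also complete if $J$ is finite and $\|w\|_\infty\le W_j$ for all large $j$.

**Proof.** Define the compact bands $\mathcal A_j^r=\{x:|V(x)-j|\le r\}$. On $\mathcal A_j^7$, let $L_j$ be a Lipschitz constant of $V$, and let $M_j$ be a bound for $1+\|f\|+(1+W_j)\|G\|$. For $\alpha=(j,v)\in\mathbb Z\times\mathcal E$, let $X_\alpha$ be a vector field with global Lipschitz constant $\Lambda_j$ that equals $Gv$ on $\mathcal A_j^7$. Denote its flow by $\Phi^\alpha_s$.

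*Step 1: Steep points.* Choose $c_j>0$ with $4\sqrt m\,c_j(C_j+W_j)\le\gamma_j/8$. For each $x\in\mathcal A_j^1$, fix a vector $p$ as in Lemma 4.4. By (4), $\|p\|\le L_j$. Call $x$ *steep in direction* $v\in\mathcal E$ if $p^{\mathrm T}G(x)v\le-4c_j$. If $x$ is not steep in any direction, then $\|G(x)^{\mathrm T}p\|\le4\sqrt m\,c_j$, and (5) yields
$$p^{\mathrm T}\big(f(x)+G(x)w\big)\le-\tfrac78\gamma_j\qquad\text{for }\|w\|\le W_j. \tag{6}$$

*Step 2: Look-ahead functions.* Let $\kappa_j(x)=c_j+L_jM_j\max\{0,|V(x)-j|-2\}$, and choose $\ell_j>0$ with $L_jM_j\ell_j\le1/10$. For $\alpha=(j,v)$ and $x\in\mathcal A_j^6$, define
$$\Gamma_\alpha(x)=\max_{0\le s\le\ell_j}\Big[V(x)-V(\Phi^\alpha_sx)-\int_0^s\kappa_j(\Phi^\alpha_\sigma x)\,d\sigma\Big].$$
Along these orbit segments, $V$ changes at rate at most $L_jM_j$. Hence $0\le\Gamma_\alpha\le1/10$, and $\Gamma_\alpha(x)=0$ if $|V(x)-j|\ge4$. Extended by zero, $\Gamma_\alpha$ is uniformly continuous on $\mathbb R^n$.

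By (4), $\ell_j$ can be taken so small that $V(\Phi^\alpha_{\ell_j}x)\le V(x)-3c_j\ell_j$ for all $x\in\mathcal A_j^1$ that are steep in direction $v$. For these points, $\Gamma_\alpha(x)\ge2c_j\ell_j$. Thus there exists $r_j>0$ such that
$$\Gamma_{(j,v)}\ge c_j\ell_j\quad\text{within distance }r_j\text{ of all such points.} \tag{7}$$

Now let $z(s)=\Phi^\alpha_sx$ with $x\in\mathcal A_j^6$, and suppose that $\Gamma_\alpha(z(s))>0$ for $0\le s<\sigma$. With $\psi(s)=V(z(s))+\int_0^s\kappa_j(z)$, one has
$$\Gamma_\alpha(z(s))=\psi(s)-\min_{[s,s+\ell_j]}\psi .$$
No $s<\sigma$ can therefore minimize $\psi$ on $[0,\sigma+\ell_j]$. Consequently $\min_{[\sigma,\sigma+\ell_j]}\psi\le\min_{[0,\ell_j]}\psi$, which implies
$$V(z(\sigma))+c_j\sigma\le V(x)-\Gamma_\alpha(x)+\Gamma_\alpha(z(\sigma)). \tag{8}$$
If $\sigma>0$, both points lie in $\mathcal A_j^4$, so $c_j\sigma<9$. Hence every orbit of $X_\alpha$ meets a zero of $\Gamma_\alpha$ for some $s\in[0,\bar s_j]$, where $\bar s_j=9/c_j$.

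*Step 3: The feedback.* Let $\mathcal N_j=\{(i,v):|i-j|\le5,\ v\in\mathcal E\}$ and
$$\Delta_j=\min\Big\{c_j\ell_j,\ \frac{r_j}{2M_j}\min_{|i-j|\le5}c_i\Big\}.$$
Choose $h_j>0$ such that $1/h_j$ is an integer and
$$4h_jM_j\le r_j/2,\qquad4h_j(L_jM_j+\gamma_j)\le\min\{\Delta_j,1/10\}. \tag{9}$$
Then choose numbers $\eta_i>0$ such that, for all $j$,
$$\sum_{(i,v)\in\mathcal N_j}3\eta_i\Big(\frac{4h_j}{h_i}+2\Big)\le\frac{\gamma_jh_j}{4}. \tag{10}$$
Here and below, each parameter is subject to only finitely many smallness conditions.

For $\alpha=(j,v)$, let $\varphi_\alpha\ge0$ be smooth and positive on $\{\Gamma_\alpha\ge\eta_j\}$, with compact support $\mathcal S_\alpha\subset\{\Gamma_\alpha>0\}$. Choose $\rho_j\in(0,\eta_j/L_j]$ such that $\Gamma_\alpha>0$ within distance $\rho_j$ of $\mathcal S_\alpha$, and $\Gamma_\alpha\le2\eta_j$ within distance $\rho_j$ of the zeros of $\varphi_\alpha$.

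Pick offsets $\omega_\alpha$ whose pairwise differences are irrational. Let $k_j$ be the sum, over $\alpha=(j,v)$ and $t_*\in\omega_\alpha+h_j\mathbb Z$, of the pulses (3) with $\varphi=\varphi_\alpha$ and window $[t_*-\theta_j,t_*)$. Different pulses have different singular instants $t_*$. Choose the lengths $\theta_i\in(0,2^{-|i|}h_i)$ so small that, for all $j$,

- the windows belonging to $\mathcal N_j$ are pairwise disjoint;
- they occupy a length of at most $h_j/4$ in every interval of length $4h_j$;
- $M_j\theta_ie^{\Lambda_i\bar s_i}\le\rho_i/2$ whenever $|i-j|\le5$.

Finally, choose a continuous $\delta$ with $0<\delta(x)<\|x\|$ for $x\ne0$ such that $\delta\le\min\{1,\rho_j/2,\gamma_j/(8L_j)\}$ on $\mathcal A_j^6$, and $|V(y)-V(x)|\le1$ whenever $x\neq 0$ and $\|y-x\|\le\delta(x)$.

Since $k_j$ vanishes unless $|V-j|<4$, the sum $k$ is a pulse feedback, and it vanishes near the origin for finite $J$. By the Borel–Cantelli lemma, almost every $t$ lies in only finitely many windows. For these $t$, the right-hand side of (2) is continuous in $x$. The Filippov inclusion thus reduces to (2) itself.

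*Step 4: Passing singular instants.* Let $w$ be any bounded disturbance. Consider a solution that, on a bounded time interval, stays in a compact set, which is to exclude the origin if $J=-\infty$. Only finitely many pulses act on it. Except immediately before their singular instants, its derivative is bounded and (P1) applies.

Immediately before a singular instant of $\alpha=(i,v)$, all other terms of (2) are bounded. Denote the measured state by $y$. If $x\in\mathcal A_i^6$, then $Gv=X_\alpha$ and $\|y-x\|\le\rho_i/2$. Otherwise $\varphi_\alpha(y)=\varphi_\alpha(x)=0$, so $y$ may be replaced by $x$. By Step 2, every orbit attains a distance greater than $\rho_i$ from $\mathcal S_\alpha$ for some $s\le\bar s_i$. Lemma 4.2 therefore applies on a sufficiently short interval ending at the singular instant.

Hence the input is integrable. The solution is absolutely continuous and has a limit at the right end of its interval.

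*Step 5: Decrease of $V$.* Let $j\ge J$ and $\|w\|_\infty\le W_j$, and let a solution stay in $\mathcal A_j^1$ on $[t_0,t_1]$. It will be shown that
$$V(x(t_1))\le V(x(t_0))-\frac{\gamma_j}{2}(t_1-t_0)+\frac15. \tag{11}$$

Only pulses with $\alpha=(i,v)\in\mathcal N_j$ act, and for these $\mathcal A_j^1\subset\mathcal A_i^6$. Intersect one of their windows with $[t_0,t_1]$. Let $x^-$ and $x^+$ be the states at the ends of the intersection, and let $s_1$ be the integral of $\|k\|$ over it. By Lemma 4.2 b), inequality (8) applies with $\sigma=s_1$. Items a) and c) of that lemma then give
$$V(x^+)\le V(x^-)-\Gamma_\alpha(x^-)-c_is_1+3\eta_i. \tag{12}$$
If the window is cut off by $t_1$, item c) is unavailable, and $1/10$ must be added on the right. Outside the windows, $k=0$ and $\dot V\le L_jM_j$.

Split $[t_0,t_1]$ into blocks with lengths in $[3h_j,4h_j]$ whose right ends lie outside the windows, and a final remainder shorter than $4h_j$. By (10), the terms $3\eta_i$ add up to at most $\gamma_jh_j/4$ on each piece. Consider a block of length $\lambda$.

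Suppose first that no steep point is visited in the block. Then (4), (6) and $L_j\delta\le\gamma_j/8$ give $\dot V\le p^{\mathrm T}\dot x\le-\frac34\gamma_j$ almost everywhere outside the windows. The change of $V$ over the block is at most
$$-\tfrac34\gamma_j(\lambda-h_j/4)+\gamma_jh_j/4\le-\gamma_j\lambda/2.$$

Suppose next that a point steep in direction $v$ is visited. The block contains a full window of $(j,v)$. If the state at the start of this window is within $r_j$ of the steep point, then $\Gamma_{(j,v)}(x^-)\ge\Delta_j$ by (7). Otherwise, the state travels a distance greater than $r_j$ within the block. By (9), the integral of $\|k\|$ over the block is then at least $r_j/(2M_j)$, so the terms $c_is_1$ in (12) add up to at least $\Delta_j$. Either way, (9) bounds the change of $V$ by
$$-\Delta_j+4h_jL_jM_j+\gamma_jh_j/4\le-\gamma_j\lambda/2.$$

On the remainder, of length $\lambda<4h_j$, the change of $V$ exceeds $-\gamma_j\lambda/2$ by at most $4h_j(L_jM_j+\gamma_j)+1/10\le1/5$. Summation yields (11).

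*Step 6: Conclusion.* By (11), a solution can neither pass from $V=j$ to $V=j+1$, nor start at $V\le j$ and stay in $\mathcal A_j^1$ for a time $3/\gamma_j$. This proves a).

For b), local solutions exist by Carathéodory's theorem, except at the origin for $J=-\infty$. In that case $w=0$, and the zero solution is available. By Zorn's lemma and (P2), every solution has a maximal continuation. It thus suffices to show that a solution on $[t_0,t_1)$ with $t_1<\infty$ has a limit at $t_1$. Such a solution is bounded by a). If $J$ is finite or the solution stays away from the origin, the limit exists by Step 4. Otherwise, a) shows that it tends to zero. ∎

## 5 Stabilizability

### 5.1 Asymptotic stabilization

Closed-loop solutions need not be generated by integrable inputs. The necessity of controllability therefore requires the following lemma.

**Lemma 5.1.** If an admissible feedback is stabilizing on $[t_0,T)$, where $T\le\infty$, then item a) of Definition 2.1 holds with trajectories of duration at most $T-t_0$.

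**Theorem 5.2.** For system (1), the following statements are equivalent.

(i) The system is asymptotically controllable.

(ii) Some admissible feedback is stabilizing on $[0,\infty)$.

(iii) There exist a pulse feedback of period one and a continuous, positive definite margin $\delta(x)$ such that (2) with $w=0$ is complete on $\mathbb R_{\ge0}$, and its origin is uniformly globally asymptotically stable, also uniformly in $e$ and $d$.

If the system is small-time null-controllable and $T>0$ is given, then (iii) can be achieved with $x(t)=0$ for all $t\ge t_0+T$, for every initial time $t_0$ and every initial state.

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 5.1.

Given (i), apply Proposition 4.5 with $W_j=0$ and $J=-\infty$. Item b) gives completeness. By item a), a solution with $V(x(t_0))\le j$ stays in $\{V<j+1\}$. For every $l<j$, it enters $\{V\le l\}$ within the time $\sum_{l<i\le j}3/\gamma_i$, and it stays in $\{V<l+1\}$ afterwards. This proves (iii).

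In the small-time case, choose $V$ with $\sum_i3/\gamma_i\le T$ and let $l\to-\infty$. ∎

### 5.2 Prescribed-time stabilization

In the next theorem, the deadline $T$ is the same for all initial times, and the controller knows no bound on the disturbance. This is the setting of Song et al. (2017).

**Theorem 5.3.** Let $T>0$. For system (1), the following statements are equivalent.

(i) The system is small-time null-controllable.

(ii) Some admissible feedback is stabilizing on $[t_0,T)$ for every $t_0\in[0,T)$.

(iii) There exist a pulse feedback on $[0,T)$ and a margin $\delta(x,t)$, positive for $x\ne0$ and $t<T$, such that (2) is complete on $[0,T]$ for every bounded $w$. For all $t_0\in[0,T)$ and $W\ge0$, the solutions starting at $t_0$ with $\|w\|_\infty\le W$ satisfy
$$\lim_{t\to T}x(t)=0,$$
uniformly in $x(t_0)\in\mathbb R^n$, $w$, $e$ and $d$. For $w=0$, the origin is Lyapunov stable on $[t_0,T]$ for every $t_0\in[0,T)$.

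**Proof.** Again (iii) implies (ii). Applying Lemma 5.1 with $t_0$ close to $T$ shows that (ii) implies (i).

Assume (i). Let $T_q=(1-2^{-q})T$, and call $[T_{q-1},T_q)$ stage $q$, for $q\ge1$. Take $V_q$ from Lemma 4.4 with $\sum_j3/\gamma_j<2^{-q}T$. Choose integers $b_q$, and then integers $J_q\le b_q$, such that
$$\{V_q<b_q+1\}\subset\mathcal B_{1/q},\qquad\{V_q\le J_q+1\}\subset\{V_{q+1}\le b_{q+1}\}. \tag{13}$$
On stage $q$, use the feedback and margin of Proposition 4.5 for $V_q$, with $W_j=q+|j|$ and $J=J_q$. By item b) of that proposition, solutions exist and can be continued through every stage for any bounded $w$.

Let $q\ge W$ and $T_{q-1}\ge t_0$. By item a), every solution enters $\{V_q\le J_q\}$ during stage $q$, and hence $V_q(x(T_q))\le J_q+1$. By (13), $V_{q+1}(x(T_q))\le b_{q+1}$. Item a) and (13) then give $\|x(t)\|<1/(q+1)$ throughout stage $q+1$. This proves uniform convergence. Setting $x(T)=0$ yields a solution on $[t_0,T]$ by (P2).

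For stability, let $w=0$ and $\varepsilon>0$. For large $q$, all solutions starting at $t_0$ lie in $\mathcal B_\varepsilon$ from $T_q$ on. On $[t_0,T_q]$, the feedback vanishes in a neighborhood of the origin, where consequently $\|\dot x\|\le C\|x\|$ for some $C$. Gronwall's inequality shows that sufficiently small initial states stay in $\mathcal B_\varepsilon$ on this interval too. ∎

**Remark 5.4.** By Example 3.1, statement (iii) cannot in general be achieved by a feedback that is locally bounded on some final interval $[t_0,T)$. By Example 3.2, it cannot in general be achieved with classical solutions. The singular instants used here have cluster points, so they lie outside the scope of the result on indefinite continuation in Seeber (2023). The margin may degenerate as $t\to T$, as is to be expected from the noise sensitivity found by Aldana-López et al. (2023).

### 5.3 A single singularity

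The preceding feedback laws use infinitely many pulses. For a smooth system and a compact set of initial states, one pulse of arbitrarily small integral can take all necessary decisions at once. The reason is that a suitable optimal feedback is smooth outside a set that contains no long orbit segment of an input vector field.

**Lemma 5.5.** Let $f$ and $G$ be smooth, let $\mathcal K$ be compact and $\mathcal O$ open, and let $T,\varepsilon>0$. Suppose that from every point of $\mathcal K$ some trajectory of duration $T$ ends in $\mathcal O$, and that $Gv$ has no zero in $\mathcal K$ for some unit vector $v$. Then there exist $\bar s\in(0,\varepsilon]$ and compact sets $\Sigma\subset\mathcal K'$ such that

a) for each $x\in\mathcal K$, the orbit segment $\{\Phi_sx:0\le s\le\bar s\}$ of $Gv$ lies in the interior of $\mathcal K'$ and is not contained in $\Sigma$;

b) for each compact $\mathcal Z\subset\mathcal K'\setminus\Sigma$, a smooth, compactly supported feedback on $\mathbb R^n\times[0,T]$ steers every $x(0)\in\mathcal Z$ to $x(T)\in\mathcal O$.

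**Theorem 5.6.** Under the assumptions of Lemma 5.5, there exist $\theta\in(0,T)$, a constant margin $\delta>0$, and a feedback that consists of one pulse on $[0,\theta)$ and is smooth and bounded on $[\theta,T]$, with the following property. Every solution of (2) with $w=0$ and $x(0)\in\mathcal K$ can be continued to $[0,T]$. Every such continuation is classical and satisfies $x(T)\in\mathcal O$ and $\int_0^\theta\|k\|\,dt\le\varepsilon$.

**Proof.** If $\Sigma$ is empty, take $\varphi=0$ and $\mathcal Z=\mathcal K'$ in what follows. Otherwise, by compactness, there exists $\rho_0>0$ such that each segment in Lemma 5.5 a) has a point at distance at least $3\rho_0$ from $\Sigma$. Let $\varphi\ge0$ be smooth, positive on $\Sigma$, and supported within distance $\rho_0$ of $\Sigma$. Choose $\rho\in(0,\rho_0]$ such that $\mathcal K'$ contains the $\rho$-neighborhoods of all these segments, and such that the compact set
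$$\mathcal Z=\{x\in\mathcal K':\operatorname{dist}(x,\{\varphi=0\})\le2\rho\}$$
does not meet $\Sigma$.

Apply the pulse (3) with $t_*=\theta$ on $[0,\theta)$. Lemma 4.2 applies for small $\theta$ and $\delta$, with $Gv$ modified outside $\mathcal K'$ to be globally Lipschitz. It shows that solutions from $\mathcal K$ do not leave $\mathcal K'$, that $\int_0^\theta\|k\|\,dt\le\bar s$, and that $x(\theta)\in\mathcal Z$.

On $[\theta,T]$, apply the feedback of Lemma 5.5 b). Neither this feedback nor $\mathcal Z$ depends on $\theta$ or $\delta$. Continuous dependence on the initial time and on perturbations thus gives $x(T)\in\mathcal O$ when both are small. ∎

In particular, $\mathcal O$ may be the domain of attraction of any local controller that takes over at time $T$.

## 6 Design example: Global control of an angle

Consider an angle $x$ with $\dot x=u+w$ and $|w|\le W$. It is to be brought to $2\pi\mathbb Z$ using the measurement $y=x+e$, which is known only modulo $2\pi$ and where now $|e|\le N$. As in Example 3.1, every locally bounded feedback admits a solution with $x(T)=\pi$, even for $W=N=0$. Writing the system as $\dot z=\mathrm izu$, with $\mathcal K$ the unit circle, shows that the singularity in Theorem 5.6 cannot be omitted.

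Combining one pulse with a sliding-mode controller gives
$$u=\begin{cases}\dfrac{\max\{0,-\cos y\}}{T/2-t}&t<T/2\\[2mm]-\kappa\operatorname{sign}(\sin y)&t\ge T/2.\end{cases} \tag{14}$$
For simplicity, the profile of the pulse is only Lipschitz here.

**Proposition 6.1.** Let $N<\pi/4$ and $\kappa\ge W+\pi/T$. Then every closed-loop solution starting at $t=0$ can be continued indefinitely and satisfies $\operatorname{dist}(x(t),2\pi\mathbb Z)\le N$ for all $t\ge T$.

**Proof.** Write $D=\operatorname{dist}(x,2\pi\mathbb Z)$. On $[0,T/2)$, the function $x-\int w$ is nondecreasing, so $x$ has a limit in $\mathbb R\cup\{\infty\}$. On the intervals where $D\le\pi/2-N$, one has $u=0$ and $|\dot x|\le W$, so only finitely many of them are crossed. Hence the limit is finite and $u$ is integrable.

If $D(T/2)>\pi/2+N$, then $-\cos y$ is bounded below by a positive constant near $T/2$, which contradicts integrability. Thus $D(T/2)\le\pi/2+N<\pi-N$.

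After $T/2$, the right-hand side is bounded, so solutions can be continued indefinitely. Whenever $N<D<\pi-N$, the signs of $\sin y$ and $\sin x$ agree, and $\dot D\le W-\kappa\le-\pi/T$. The claim follows. ∎

## 7 Conclusion

For locally Lipschitz control-affine systems with unconstrained input, controllability is the only obstacle to memoryless stabilization once solutions may pass through gain singularities. Small-time null-controllability characterizes prescribed-time stabilizability, including the rejection of matched disturbances with unknown bound. Asymptotic controllability characterizes asymptotic stabilizability with a state-dependent noise margin. For smooth systems, one singularity suffices to steer a controllable compact set into an open target, if an input vector field does not vanish on that set. Quantitative bounds on the margins and on the number of pulses remain open.

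## A Proofs

**Proof of Lemma 4.2.** The difference $\zeta(t)=x(t)-z(s(t))$ satisfies $\zeta(t_0)=0$ and $\|\dot\zeta\|\le M+\Lambda\dot s\|\zeta\|$. By Gronwall's inequality, $\|\zeta(t)\|\le M(t-t_0)e^{\Lambda s(t)}\le\rho/2$ as long as $s(t)\le\bar s$. At these times, $\|y(t)-z(s(t))\|\le\rho$.

Hence $\dot s=0$ almost everywhere while $s(t)$ lies in the set $\{s\in[0,\bar s]:\operatorname{dist}(z(s),\mathcal S)>\rho\}$. This set is relatively open and nonempty, and $s(t)$ cannot traverse any interval contained in it. This gives $s_1\le\bar s$ as well as a) and b).

Suppose that $t_1=t_*$ and that $\varphi$ has no zero in the closed ball of radius $\rho$ about $z(s_1)$. Then $\varphi$ has a positive lower bound on a slightly larger ball, which contains $y(t)$ for $t$ near $t_*$. This gives $s(t)\to\infty$, a contradiction. ∎

**Proof of Lemma 4.4.** For $i\in\mathbb Z$, let $\tau_i=\infty$ in general, and $\tau_i=\tau/(1+i^2)$ with arbitrary $\tau>0$ in the small-time case. By Definition 2.1, there is an increasing sequence $(r_i)_{i\in\mathbb Z}$ with limits $0$ and $\infty$ that has the following property. From each point of the shell $r_i\le\|x\|\le r_{i+1}$, a trajectory $\xi$ starts that first attains the norm $r_i/2$ at a finite time $\tau_\xi\le\tau_i$. For $i<0$, it stays in $\mathcal B_{1/|i|}$ until then. Stop $\xi$ at $\tau_\xi$, and call $i$ its index.

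Let $L_\xi$ be a Lipschitz constant of $f+Gu$ on the unit neighborhood of $\xi$, valid for all input values $u$ of $\xi$. With $\varrho_i=\min\{1,r_i/4\}$, define for $t\in[0,\tau_\xi]$
$$q_\xi(x,t)=\varrho_i^{-2}e^{(2L_\xi+1/\tau_\xi)(\tau_\xi-t)}\|x-\xi(t)\|^2,$$
$$U_\xi(x,t)=i+\frac{\tau_\xi-t}{2\tau_\xi}+\beta(q_\xi(x,t)),$$
where $\beta(q)=q/(1-q)$ for $q<1$ and $\beta(q)=\infty$ otherwise. Note that $U_\xi\ge i$, and that $U_\xi$ is finite only if $\|x-\xi(t)\|<\varrho_i$.

For each shell, select finitely many $\xi$ such that the open sets $\{U_\xi(\cdot,0)<i+1\}$ cover it. Let $V(x)$ be the infimum of $U_\xi(x,t)$ over all selected $\xi$ and all $t$. Then
$$V(x)<i+1\qquad\text{for }0<\|x\|\le r_{i+1}, \tag{15}$$
so $V\to-\infty$ at the origin.

On a compact subset of $\mathbb R^n\setminus\{0\}$, large indices do not contribute to the infimum, by (15). Very negative indices do not contribute either, because their tubes shrink to the origin. The infimum is thus attained among finitely many $\xi$, with $q_\xi$ bounded away from one. For a minimizing pair $(\xi,t)$, set $p=\nabla_xU_\xi(x,t)$. Then $p$ is bounded and (4) holds, both uniformly on the compact set. In particular, $V$ is locally Lipschitz.

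Each point of $\{V\le b\}$ lies within unit distance of a selected trajectory of index at most $b$. The union of these trajectories is bounded, so $V\to\infty$ at infinity. The bands $\{|V-j|\le1\}$ are therefore compact.

A minimizing $t$ is smaller than $\tau_\xi$. Otherwise $\|x\|<r_i$, and (15) would give $V(x)<i$. The right derivative $\partial_t^+U_\xi(x,t)$ is hence nonnegative. Let $u$ be the input of $\xi$ just after $t$, and let $F=f+Gu$. The definition of $L_\xi$ gives $\partial_t^+q_\xi+\nabla_xq_\xi^{\mathrm T}F(x)\le-q_\xi/\tau_\xi$. Since $q\beta'(q)\ge\beta(q)^2$, it follows that
$$p^{\mathrm T}F(x)\le\partial_t^+U_\xi+p^{\mathrm T}F(x)\le-\frac{1+\beta(q_\xi)^2}{2\tau_\xi}. \tag{16}$$
Only finitely many $\xi$ and $u$ occur on each band, which proves (5).

In the small-time case, $|V(x)-j|\le1$ implies $|j|\le|i|+\beta(q_\xi)+3/2$, and hence $1+j^2\le8(1+i^2)(1+\beta(q_\xi)^2)$. By (16), one may take $\gamma_j=(1+j^2)/(16\tau)$. ∎

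**Proof of Lemma 5.1.** Let $x$ be a nominal solution on $[t_0,t_1]$ with values in $\mathcal B_R\setminus\{0\}$. Call $t$ *attainable* if $x(t)$ is a limit of end points of trajectories in $\mathcal B_R$ that start at $x(t_0)$ and last at most $t-t_0$. The instant $t_0$ is attainable. By continuity, so is the supremum $t'$ of all attainable instants.

Suppose that $t'<t_1$. By admissibility, there exist $\varepsilon,M>0$ such that $\dot x\in\{f(x)+G(x)u:\|u\|\le M\}$ almost everywhere on $[t',t'+\varepsilon]$. By (P1) and measurable selection, $x$ is generated there by a bounded measurable input. Approximate this input in $L^1$ by piecewise constant inputs with the same bound. Continuous dependence shows that $t'+\varepsilon$ is attainable, a contradiction.

Thus $t_1$ is attainable. For $\|x(t_0)\|\ge r$, apply this to the solutions of Definition 2.2 b), stopped when their norm first equals $r/2$. For $\|x(t_0)\|<r$, there is nothing to prove. ∎

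**Proof of Lemma 5.5.** Steps 1 and 2 use standard arguments of optimal control, cf. Cannarsa and Sinestrari (2004).

*Step 1: An optimal control problem.* By compactness, finitely many inputs steer a compact neighborhood $\mathcal K'$ of $\mathcal K$ into a compact set $\mathcal O'\subset\mathcal O$ at time $T$. They do so within some ball $\mathcal B_R$ and with energy $\frac12\int\|u\|^2\le E$. Multiply $f$ and $G$ by a compactly supported smooth function that equals one on $\mathcal B_{R+3}$.

With energy at most $E+2$, the time needed to cross the shell $R+1\le\|x\|\le R+2$ has a positive lower bound. Hence there is a smooth, compactly supported $P\ge0$ that vanishes on $\mathcal B_R$ and whose integral along every such crossing exceeds $E+2$. Let $\Psi_0\ge0$ be smooth, zero on $\mathcal O'$, and equal to $E+3$ outside $\mathcal O$. For a smooth $\Psi$ with $|\Psi-\Psi_0|<1$, to be fixed in Step 3, consider the cost
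$$Q_t(x,u)=\int_t^T\Big(\tfrac12\|u(s)\|^2+P(x_u(s))\Big)ds+\Psi(x_u(T)),$$
where $u\in L^2$ and $x_u$ solves (1) with $x_u(t)=x$.

Minimizers exist by weak compactness. For $t=0$ and $x\in\mathcal K'$, their cost is below $E+1$. They therefore stay in $\mathcal B_{R+2}$, where the system is unchanged, and end in $\mathcal O$.

The gradient of $Q_t$ with respect to $u$ is $u+G^{\mathrm T}p$, where $p$ is the adjoint state. A minimizer with end point $z$ thus has $u=-G^{\mathrm T}p$, and its state and adjoint follow the Hamiltonian flow of
$$H(x,p)=p^{\mathrm T}f(x)-\tfrac12\|G(x)^{\mathrm T}p\|^2+P(x)$$
with terminal value $(z,\nabla\Psi(z))$. On the open set of $z$ for which this extremal exists on $[0,T]$, denote its state and input by $\xi(t,z)$ and $\bar u(t,z)$.

Call $x$ *regular* if $Q_0(x,\cdot)$ has a unique minimizer, with end point $z(x)$, and $\partial_z\xi(0,z(x))$ is invertible. If $x_l\to x$, then weak limit points of minimizers for $x_l$ are minimizers for $x$. For regular $x$, their end points thus tend to $z(x)$. By the inverse function theorem, the regular points form an open set, on which $z(\cdot)$ is a local diffeomorphism. Let $\Sigma$ be the set of points of $\mathcal K'$ that are not regular.

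*Step 2: Proof of b).* For regular $x$ and $t\in[0,T]$, consider the map $(t,x)\mapsto(t,\xi(t,z(x)))$. It is injective. Indeed, if the optimal trajectories from $x$ and $x'$ meet at time $t$, then exchanging their tails preserves optimality. Uniqueness gives $z(x)=z(x')$, and hence $x=x'$.

Its derivative is invertible as well. To see this, suppose that $\partial_z\xi(t,z)\zeta=0$ at $z=z(x)$. Let $\mu(s)=\partial_z\bar u(s,z)\zeta$ for $s\ge t$, and $\mu(s)=0$ for $s<t$. The identity $\nabla_uQ_t(\xi(t,z'),\bar u(\cdot,z'))=0$ holds for all $z'$ near $z$. Differentiating it in direction $\zeta$ gives $\nabla_u^2Q_t\,\mu=0$. The second variation of $Q_0(x,\cdot)$ in direction $\mu$ therefore vanishes. Since the Hessian at a minimizer is positive semidefinite, $\nabla_u^2Q_0\,\mu=0$ follows.

This equation says that the variations of state and adjoint generated by $\mu$ solve the linearized Hamiltonian system on all of $[0,T]$. Their terminal value is $(\zeta,\nabla^2\Psi(z)\zeta)$, and the state variation vanishes at time zero. Hence $\partial_z\xi(0,z)\zeta=0$, and so $\zeta=0$.

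The optimal input is consequently a smooth function of time and current state on the image of this map, which is open relative to $[0,T]\times\mathbb R^n$. Multiplying it by a cutoff function that equals one along the trajectories from $\mathcal Z$ proves b).

*Step 3: Proof of a).* Choose $0=s_0<\dots<s_n=\bar s\le\varepsilon$ so small that, for all $x\in\mathcal K$, the segment in a) lies in the interior of $\mathcal K'$ and the points $\Phi_{s_i}x$ are distinct.

Suppose that, for some $x\in\mathcal K$, none of these $n+1$ points is regular. Then each of them starts either an extremal with singular $\partial_z\xi(0,z)$, or two different extremals of equal cost. In total, this yields $N\le2n+2$ end points. They are distinct, because an end point determines its extremal.

These conditions depend only on the 2-jets $(z,a,b,S)=(z,\Psi,\nabla\Psi,\nabla^2\Psi)$ at the $N$ points. Indeed, let $\pi(z,b)$ be the state component of the Hamiltonian flow from time $T$ back to time zero. It is a submersion on its open domain and does not depend on $\Psi$. Then $\xi(0,z)=\pi(z,b)$ and $\partial_z\xi(0,z)=\pi_z+\pi_bS$, and the cost equals $a$ plus a function of $(z,b)$.

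The requirement that $\Phi_{-s_i}\pi(z,b)$ be the same for all $N$ jets, each taken with its own index $i$, gives $n(N-1)$ independent equations in the variables $(z,b)$. Each of the $n+1$ indices contributes one further equation, of one of two types.

- An equality of costs can be solved for one of the variables $a$.
- The equation $D:=\det(\pi_z+\pi_bS)=0$ is nontrivial in the symmetric matrix $S$ for every $(z,b)$. Indeed, $\pi_z\pi_b^{\mathrm T}$ is symmetric because the flow is symplectic. Thus $(\pi_z+\mathrm i\pi_b)(\pi_z-\mathrm i\pi_b)^{\mathrm T}=\pi_z\pi_z^{\mathrm T}+\pi_b\pi_b^{\mathrm T}$ is positive definite, and $\det(\pi_z+\lambda\pi_b)$ is a nonzero polynomial in $\lambda$. The set $\{D=0\}$ is therefore covered by finitely many hypersurfaces, on each of which $D$ or one of its $S$-derivatives vanishes and has nonzero gradient in $S$.

Hence the $N$ jets lie in one of finitely many submanifolds of codimension $n(N-1)+n+1=nN+1$, which do not depend on $\Psi$.

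The multijet transversality theorem (Golubitsky and Guillemin, 1973, Theorem II.4.13) states the following. For a residual set of $\Psi$ in the Whitney $C^\infty$ topology, the map sending $N$ distinct points to the 2-jets of $\Psi$ at these points is transversal to a given submanifold. The domain of this map has dimension $nN$, so here transversality means that the submanifolds are missed. Residual sets are dense in this topology, and the condition $|\Psi-\Psi_0|<1$ is open. A suitable $\Psi$ therefore exists. For this $\Psi$ and every $x\in\mathcal K$, at least one of the points $\Phi_{s_i}x$ is regular, which proves a). ∎
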